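\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\ep}{\epsilon}
\newcommand{\pvep}{\boldsymbol\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}

\title{On recovering the spectrum of a signal from noisy observations\\[4pt]
\large --a short proof of the inversion theorem of Xia and Zheng}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
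Xia and Zheng found an equation that recovers the limiting spectral
distribution of a signal covariance matrix from that of its
information-plus-noise version. We give a short proof of their theorem,
including the convergence of the noisy spectrum, which they take from Dozier
and Silverstein. The proof consists of one integration by parts for a real
block matrix, a monotonicity argument on the negative axis, and a change of
variables. Neither the signal nor the noise is truncated, and no result from
random matrix theory is used. We remove the assumption on the support of the
limit, and we determine exactly the points at which the conclusion holds. An
example shows that the range of points in the original statement is too large.
\end{abstract}

\section{Introduction and Main Results}

\subsection{Motivation}

Suppose that $n$ signal vectors of dimension $p$, the columns of a matrix
$A_n$, are observed with additive noise. One would like to know the spectrum of
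the first of the two matrices
\[
\cA_n=\frac1nA_nA_n^T,\qquad
S_n=\frac1n(A_n+\si_n\pvep_n)(A_n+\si_n\pvep_n)^T,
\]
but only the second can be computed. \citet{XZ14} meet this problem in
high-frequency finance, where the signals are pre-averaged returns. Their
Theorem~1.1, published as Theorem~2.1 of \citet{XZ18}, solves it when $p$ and
$n$ grow proportionally. That theorem is the subject of this note. We do not
revisit their further results on diffusion processes.

\subsection{Earlier proofs}

\citet{DS07a} prove that the spectral distribution of $S_n$ converges, and
express the limit in terms of that of $\cA_n$. They truncate the signal and the
noise, remove one column at a time from the resolvent, and bound high moments
of several families of quadratic forms. A separate argument shows that the
resulting complex equation has only one admissible solution. The extension by
\citet{ZBH22} follows the same plan.

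\citet{XZ14} quote this convergence theorem, together with results of
\citet{DS07b} on the limiting density and of \citet{BS12} on the location of
eigenvalues. They then carry out a second column expansion, at a spectral
parameter defined by a fixed point equation, and finish with a change of
variables. The second expansion can be avoided, since the change of variables
applies directly to the Dozier--Silverstein equation; see
\citet[Proposition~2.1]{Cap14} for this computation on the real line. This is
the shortest earlier route that we know, but it leaves all of the probabilistic
work inside the quoted theorem. Our aim is to make that work short as well.

\subsection{From signal-plus-noise to signal}

We write $F^B$ for the empirical distribution of the eigenvalues of a symmetric
matrix $B$, and $\bC^+$ for the open upper half-plane. The Stieltjes transform
of a measure $H$ on $[0,\infty)$ is the analytic function
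$z\mapsto\int(x-z)^{-1}dH(x)$ on $\bC\setminus[0,\infty)$; that of $F^B$ is
denoted by $m_B$. The spectral norm of a matrix is $\|B\|$, and the sum of its
singular values is $\|B\|_1$. Thus $\|B\|_1\le\rank(B)\|B\|$,
$\|BB'\|_1\le\|B\|\|B'\|_1$, and the trace of a diagonal block of $B$ is at
most $\|B\|_1$ in absolute value. All matrices are real.

The assumptions are those of \citet{XZ14}.
\begin{enumerate}[label=(A.\roman*),leftmargin=4em,itemsep=0pt]
\item\label{A1} The $p\times n$ matrix $A_n$ is independent of $\pvep_n$, and
almost surely $F^{\cA_n}$ converges weakly to a probability distribution
$F^{\cA}$, whose Stieltjes transform is $m_{\cA}$.
\item $0\le\si_n\to\si<\infty$.
\item The entries $\ep_{ij}$ of $\pvep_n$ are independent copies of a random
variable with mean $0$ and variance $1$.
\item\label{A4} $n=n(p)$ and $y_n=p/n\to y\in(0,\infty)$ as $p\to\infty$.
\end{enumerate}

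\begin{thm}\label{thm}
Under \ref{A1}--\ref{A4}, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Almost surely, $F^{S_n}$ converges weakly to a probability distribution
$F$.
\item Let $m$ be the Stieltjes transform of $F$, and put
\begin{equation}\label{alpha}
\beta(w)=1+y\si^2m(w),\qquad
\al(w)=w\beta(w)^2+\si^2(y-1)\beta(w),\qquad
\Omega=\al(\bC^+).
\end{equation}
For $z\in\Omega$, the number $\xi=m_{\cA}(z)$ is the unique solution of
\begin{equation}\label{inverse}
\xi=\int\frac{dF(\tau)}
{\dfrac{\tau}{1-y\si^2\xi}-z(1-y\si^2\xi)+\si^2(y-1)}
\end{equation}
in the set
\[
D_{\cA}(z)=\bigl\{\xi\in\bC:\
z(1-y\si^2\xi)^2-\si^2(y-1)(1-y\si^2\xi)\in\bC^+\bigr\}.
\]
For $z\in\bC^+\setminus\Omega$, the equation has no solution in $D_{\cA}(z)$.
\item The set $\Omega$ is a nonempty open subset of $\bC^+$, so $F$, $y$ and
$\si$ determine $F^{\cA}$. If $F$ has a finite mean, then $\Omega$ contains
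every $z$ with $\Im(z)$ larger than some constant.
\end{enumerate}
\end{thm}

\begin{rmk}\label{rmk:range}
Xia and Zheng assume that $F$ is supported by $\{0\}\cup[a,b]$ with
$0<a<b<\infty$, so the last statement in (c) applies in their setting.
\citet{XZ14} assert that $m_{\cA}(z)$ is the unique solution in $D_{\cA}(z)$
whenever the integral is well-defined at $\xi=m_{\cA}(z)$, and \citet{XZ18}
assert it on
\[
U=\{z\in\bC^+:m_{\cA}(z)\in D_{\cA}(z)\}.
\]
Both ranges are too large, as Section~\ref{sec:example} shows. Part (b) proves
their conclusion at every point at which it is true. Indeed, by (b), $\Omega$ is
the set of $z\in U$ at which $m_{\cA}(z)$ solves \eqref{inverse}, so it is
closed in $U$. Being also open and connected, it is a component of $U$. The
analytic continuation in the original proof cannot reach the other components.
\end{rmk}

\begin{rmk}\label{rmk:credit}
The tools used below are known. Block linearization is standard, and
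\citet{DY22} use it for this model. Integration by parts in the entries of a
resolvent is the method of \citet{KKP96}. The outline (concentration,
expectation of the resolvent identity, subsequences) is that of the short proof
of the Mar\v{c}enko--Pastur theorem by \citet{Yas16}, which has no signal and
relies on exchangeable columns. Uniqueness by monotonicity at a real parameter
is familiar in wireless communications; see \citet{TH99}. The form
\eqref{forward} of the Dozier--Silverstein equation appears in \citet{RD07},
and the change of variables in Section~\ref{ssec:thm} is the one in
\citet{XZ14} and \citet{Cap14}. What we add is an arrangement in which no
estimate involves the size of $A_n$ or a moment of the noise beyond the second,
and in which uniqueness and tightness are read off from one real equation.
\end{rmk}

Section~\ref{sec:example} contains the example, Section~\ref{sec:proofs} proves
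the theorem, and Section~\ref{sec:conclusion} is a summary. Two elementary
lemmas are verified in Appendix~\ref{app:proofs}, and the one inequality that
the proof quotes is stated in Appendix~\ref{app:lemma}.

\section{An example}\label{sec:example}

Take $y=9/16$, $\si_n=8$, $A_n=\sqrt n\,(I_p,0)$ and standard normal noise. The
extreme singular values of $\pvep_n/\sqrt n$ tend to $1\pm\sqrt y$, that is, to
$1/4$ and $7/4$ \citep{BY93}. The singular values of $(A_n+8\pvep_n)/\sqrt n$
therefore lie in $[1-o(1),15+o(1)]$. So $F$ is supported by $[1,225]$, and all
the hypotheses of Xia and Zheng hold.

Here $m_{\cA}(z)=1/(1-z)$. As $z\to0$,
\begin{align*}
g&:=1-y\si^2m_{\cA}(z)=-35-36z+O(z^2),\\
w&:=zg^2-\si^2(y-1)g=-980+217z+O(z^2).
\end{align*}
For $z=i\eta$ with $\eta>0$ small, we have $w\in\bC^+$. Hence $z\in U$, and the
integral in \eqref{inverse} at $\xi=m_{\cA}(z)$ is well-defined and equals
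$g\,m(w)$. As $\eta\to0$ it tends to $-35\,m(-980)<0$, whereas
$m_{\cA}(z)\to1$. Thus $m_{\cA}(i\eta)$ does not solve \eqref{inverse} for
small $\eta$.

\section{Proofs}\label{sec:proofs}

We deduce Theorem~\ref{thm} from the following form of the result of
\citet{DS07a}, which we prove from scratch.

\begin{prop}\label{prop}
Under \ref{A1}--\ref{A4}, almost surely $F^{S_n}$ converges weakly to a
probability distribution $F$. For all $w\in\bC\setminus[0,\infty)$, the
functions in \eqref{alpha} satisfy $\beta(w)\ne0$, $\al(w)\notin[0,\infty)$ and
\begin{equation}\label{forward}
m(w)=\beta(w)\,m_{\cA}(\al(w)).
\end{equation}
\end{prop}

Section~\ref{ssec:prelim} establishes an approximate version of \eqref{forward}
at negative $w$, Section~\ref{ssec:prop} passes to the limit, and
Section~\ref{ssec:thm} inverts the result.

\subsection{Some preliminary results}\label{ssec:prelim}

Fix $t>0$. From now on $\E$ denotes expectation over $\pvep_n$ with $A_n$ held
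fixed, and $C$ denotes positive constants that depend on neither $n$ nor $A_n$.
For a $p\times n$ matrix $X$, let
\[
K(X)=\frac1{\sqrt n}\begin{pmatrix}0&X\\-X^T&0\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^p\sum_{j=1}^nX_{ij}J_{ij},
\qquad J_{ij}=e_ie_{p+j}^T-e_{p+j}e_i^T,
\]
where $e_1,\dots,e_{p+n}$ is the standard basis.

\begin{lem}\label{lem:block}
If $u,v\ge t$, then $\diag(uI_p,vI_n)+K(X)$ has an inverse of norm at most
$1/t$. The diagonal blocks of the inverse are $v(XX^T/n+uvI)^{-1}$ and
$u(X^TX/n+uvI)^{-1}$.
\end{lem}

\begin{lem}\label{lem:conc}
Let $q_n=m_{S_n}(-t^2)$. Then $\E|q_n-\E q_n|\le C/\sqrt n$, and
$q_n-\E q_n\to0$ almost surely.
\end{lem}

Both lemmas are proved in Appendix~\ref{app:proofs}. Define
\[
G=\bigl(tI+K(A_n+\si_n\pvep_n)\bigr)^{-1}
=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},
\]
\[
u_n=t+\frac{\si_n^2}n\,\E\tr G_{22},\qquad
v_n=t+\frac{\si_n^2}n\,\E\tr G_{11}.
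\]
By Lemma~\ref{lem:block}, $\|G\|\le1/t$ and both traces are positive. Since
$XX^T$ and $X^TX$ have the same nonzero eigenvalues,
\begin{equation}\label{traces}
\tr G_{11}=ptq_n,\qquad \tr G_{22}=ptq_n+(n-p)/t.
\end{equation}
Consequently
\begin{equation}\label{uv}
v_n=t(1+y_n\si_n^2\,\E q_n)\ge t,\qquad u_n=v_n+\si_n^2(1-y_n)/t\ge t.
\end{equation}

\begin{lem}\label{lem:key}
Uniformly in $A_n$, we have $t\,\E q_n-v_n\,m_{\cA_n}(-u_nv_n)\to0$.
\end{lem}

\begin{proof}
Put $\de_n=\E\bigl[(1+\ep_{11}^2)\min(1,|\ep_{11}|/\sqrt n)\bigr]$. By
dominated convergence, $\de_n\to0$.

\smallskip
\underline{Step (i)}: one entry. Fix $i,j$, write $\ep=\ep_{ij}$ and
$J=J_{ij}$, and let $G_0$ be $G$ with $\ep$ replaced by $0$. The resolvent
identity and the bounds $\|G\|,\|G_0\|\le1/t$ give
\[
G-G_0=-\frac{\si_n\ep}{\sqrt n}\,G_0JG,\qquad
\|G-G_0\|\le C\min(1,|\ep|/\sqrt n).
\]
As $G_0$ is independent of $\ep$, we have $\E[\ep G_0]=0$ and
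$\E[\ep^2G_0JG_0]=\E[G_0JG_0]$. Hence
\begin{equation}\label{ibp}
\E[\ep G]=-\frac{\si_n}{\sqrt n}\,\E[\ep^2G_0JG]
=-\frac{\si_n}{\sqrt n}\bigl(\E[GJG]+R_{ij}\bigr),
\end{equation}
where $R_{ij}=\E[\ep^2G_0J(G-G_0)]+\E[G_0JG_0-GJG]$ has norm at most $C\de_n$.

\smallskip
\underline{Step (ii)}: all entries. Take expectations in
$I=(tI+K(A_n)+\si_nK(\pvep_n))G$ and use \eqref{ibp}. This gives
\begin{equation}\label{master}
I=\E\bigl[(tI+T+K(A_n))G\bigr]-\frac{\si_n^2}n\sum_{i,j}J_{ij}R_{ij},
\end{equation}
where, on multiplying out,
\[
T:=-\frac{\si_n^2}n\sum_{i,j}J_{ij}GJ_{ij}
=\frac{\si_n^2}n
\begin{pmatrix}(\tr G_{22})I_p&-G_{21}^T\\-G_{12}^T&(\tr G_{11})I_n\end{pmatrix}.
\]
Let $D=\diag(u_nI_p,v_nI_n)$. The off-diagonal blocks of $T$ have norm at most
$C/n$, so \eqref{traces} and Lemma~\ref{lem:conc} yield
$\E\|tI+T-D\|\le C/\sqrt n$. Each of the $pn$ matrices $J_{ij}R_{ij}$ has rank
at most $2$ and norm at most $C\de_n$. Therefore \eqref{master} implies
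\[
\bigl\|(D+K(A_n))\,\E G-I\bigr\|_1\le C(\sqrt n+n\de_n).
\]
By Lemma~\ref{lem:block}, a bound of the same form holds for
$\|\E G-(D+K(A_n))^{-1}\|_1$, and the upper left block of this difference has
trace $p\,[\,t\,\E q_n-v_nm_{\cA_n}(-u_nv_n)]$. Dividing by $p$ completes the
proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{ssec:prop}

\begin{proof}
We work on the almost sure event on which $F^{\cA_n}\to F^{\cA}$, and
$q_n-\E q_n\to0$ for every rational $t>0$.

\smallskip
\underline{Step (i)}: convergence of $q_n$. Fix a rational $t>0$, and let $q$
be a limit point of the sequence $\E q_n\in[0,t^{-2}]$. On $(-\infty,-t^2]$ the
functions $m_{\cA_n}$ are $t^{-4}$-Lipschitz and converge pointwise to
$m_{\cA}$. So Lemma~\ref{lem:key} and \eqref{uv} give
\begin{equation}\label{real}
\frac q{1+y\si^2q}=\int\frac{dF^{\cA}(x)}{x+uv},\qquad
v=t(1+y\si^2q)\ge t,\qquad u=v+\frac{\si^2(1-y)}t\ge t.
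\end{equation}
If $q$ is increased, the left side of the first equation increases strictly,
while $u$ and $v$ do not decrease, so the right side does not increase. Hence
at most one $q\ge0$ satisfies \eqref{real}. It follows that $\E q_n$, and with
it $q_n$, converges to this number, which we call $q(t)$.

\smallskip
\underline{Step (ii)}: convergence of $F^{S_n}$. Every vague limit point $F$ of
$(F^{S_n})$ satisfies $\int(x+t^2)^{-1}dF(x)=q(t)$ for rational $t>0$. These
values determine the Stieltjes transform of $F$, so there is only one limit
point. Its total mass is
\[
\lim_{t\to\infty}t^2q(t)
=\lim_{t\to\infty}\frac tu\int\frac{uv}{x+uv}\,dF^{\cA}(x)=1,
\]
because $uv\ge t^2$, and $q\le t^{-2}$ implies $u/t\to1$. Thus $F$ is a
probability distribution and $F^{S_n}\to F$ weakly.

\smallskip
\underline{Step (iii)}: continuation. The map $t\mapsto w=-t^2$ sends
$\{\Re(t)>0\}$ onto $\bC\setminus[0,\infty)$. For such $t$, define $u$ and $v$
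by the formulas in \eqref{real} with $q=m(w)$. Then $\beta(w)=v/t$,
$\al(w)=-uv$, and
\[
v=t+y\si^2\int\frac{dF(x)}{t+x/t},\qquad
u=t+\si^2\int\frac{d\underline F(x)}{t+x/t}.
\]
Here $\underline F=yF+(1-y)\mathbf 1_{[0,\infty)}$ is a probability
distribution, being the limit of $F^{X^TX/n}$ with $X=A_n+\si_n\pvep_n$. The
integrands have positive real part, and hence so do $u$ and $v$. It follows
that $\beta(w)\neq0$ and $\al(w)\notin[0,\infty)$. Both sides of
\eqref{forward} are therefore analytic on $\bC\setminus[0,\infty)$. By
\eqref{real} they agree at $w=-t^2$ for rational $t>0$, so they agree
everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}\label{ssec:thm}

\begin{proof}
Part (a) is contained in Proposition~\ref{prop}.

For (b), given $z$ and $\xi$, put $g=1-y\si^2\xi$ and $w=zg^2-\si^2(y-1)g$.
Then $\xi\in D_{\cA}(z)$ means that $w\in\bC^+$. In that case $g\ne0$, and
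\eqref{inverse} reads $\xi=g\,m(w)$.

Suppose that $\xi\in D_{\cA}(z)$ is a solution. Then
$g\beta(w)=g+y\si^2\xi=1$. Multiplying the definition of $w$ by $\beta(w)^2$
gives $z=\al(w)\in\Omega$, and \eqref{forward} gives
$\xi=m(w)/\beta(w)=m_{\cA}(z)$. Conversely, let $z=\al(w_0)$ with
$w_0\in\bC^+$, and take $\xi=m_{\cA}(z)=m(w_0)/\beta(w_0)$. Then
$g=1/\beta(w_0)$, so $w=w_0\in\bC^+$ and $\xi=g\,m(w)$. This proves (b).

For (c), let $w\in\bC^+$. By \eqref{forward},
$m_{\cA}(\al(w))=(1/m(w)+y\si^2)^{-1}\in\bC^+$, which forces $\al(w)\in\bC^+$.
The analytic function $\al$ is not constant, since $\al(-t^2)\le-t^2$ for
$t>0$. So $\Omega$ is open, and the values of $m_{\cA}$ on $\Omega$ determine
$F^{\cA}$.

Finally, suppose that $F$ has a finite mean. For $\Im(w)\ge1$ we have
$|m(w)|\le1$ and $|1+wm(w)|\le\int x\,dF(x)$. Hence, on this half-plane,
\[
\al(w)-w=y\si^2\,wm(w)\,(\beta(w)+1)+\si^2(y-1)\beta(w)
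\]
is bounded in modulus by a constant $L$. If $\Im(z)>L+2$, Rouch\'e's theorem
shows that $\al(w)-z$, like $w-z$, has a zero in the disc $|w-z|<L+1$. Thus
$z\in\Omega$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For information-plus-noise matrices whose noise has a finite variance,
\begin{itemize}[itemsep=0pt]
\item the identity \eqref{ibp} gives an approximate equation for the spectrum,
uniformly in the signal, and replaces the truncations and the moment bounds for
quadratic forms;
\item on the negative axis the limiting equation is monotone, which gives
convergence without any complex fixed point argument;
\item the conclusion of Xia and Zheng holds exactly on $\al(\bC^+)$, whatever
the support of the limit, and this set contains a half-plane under their
hypothesis.
\end{itemize}

\appendix
\section{Proofs of Lemmas \ref{lem:block} and \ref{lem:conc}}\label{app:proofs}

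\begin{proof}[Proof of Lemma \ref{lem:block}]
Call the matrix $M$. Since $K(X)$ is skew-symmetric, $x^TMx\ge t|x|^2$, and so
$|Mx|\ge t|x|$, for every real vector $x$. By the Schur complement formula, the
diagonal blocks of $M^{-1}$ are $(uI+XX^T/(nv))^{-1}$ and
$(vI+X^TX/(nu))^{-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $x$ be a column of $(A_n+\si_n\pvep_n)/\sqrt n$, and write
$S_n+t^2I=B+xx^T$. The matrix $B$ does not involve that column, and $B-t^2I$ is
nonnegative definite. By the Sherman--Morrison formula,
\[
0\le\tr B^{-1}-\tr(B+xx^T)^{-1}=\frac{x^TB^{-2}x}{1+x^TB^{-1}x}\le\frac1{t^2}.
\]
So changing one column of $\pvep_n$ changes $q_n$ by at most $1/(pt^2)$. By
Lemma~\ref{lem:mcd},
\[
P\bigl(|q_n-\E q_n|\ge\eta\bigm|A_n\bigr)\le2\exp(-2\eta^2t^4y_n\,p),
\qquad\eta>0.
\]
Integrating over $\eta$ gives the first claim. The bound does not depend on
$A_n$, so it also holds unconditionally, and the Borel--Cantelli lemma gives
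the second.
\end{proof}

\section{A quoted lemma}\label{app:lemma}

\begin{lem}[\citealp{McD89}]\label{lem:mcd}
Let $Z$ be a real measurable function of $n$ independent random vectors, which
changes by at most $c$ when any one of its arguments is changed. Then
$P(|Z-EZ|\ge\eta)\le2\exp(-2\eta^2/(nc^2))$ for all $\eta>0$.
\end{lem}

\end{document}
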